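# Discrete Newton's method with inexact function values: a sharp error threshold and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ nonlinear equations in $n$ unknowns whose Jacobian $J$ is $L$-Lipschitz, when the function values carry worst-case errors of Euclidean norm at most $\varepsilon$. The usual guarantee of global convergence is that a method reaches, within the initial level set of the residual norm, either an approximate solution or a point where the bound $\|J^{-1}\|\le M$ fails. We prove that the threshold for this guarantee is exactly $M^2L\varepsilon=1/2$. For each value below it, a discrete Newton method with the fixed step $1/(ML)$ provides the guarantee with $O(n)$ evaluations per iteration. For each value above it, every randomized method needs a number of evaluations exponential in $n$. An obstruction persists even when $\|J^{-1}\|\le M$ on the whole space: if $A\ge1$, $M^2L\varepsilon\ge CA$ and $n\ge CA^4$, then reaching the residual $A\varepsilon$ requires $\exp(cn/A^4)$ evaluations in the worst case. Here $c$ and $C$ are absolute constants.

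**Key words:** Nonlinear systems, discrete Newton's method, cancellation errors, global convergence, lower complexity bounds.

## 1 Introduction

Suppose that the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\quad F\in C^1(\mathbb R^n),\tag{1}$$

must be solved using only values of $F$. A discrete Newton method replaces the Jacobian $J$ by difference quotients. A large discretization step spoils these quotients by truncation, and a small one spoils them by cancellation.

This conflict shapes the method of Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez [7]. They prove global convergence when $J^{-1}$ stays bounded along the iterates, and they give a rule under which the step need not tend to zero. They also set aside superlinear convergence because of the cancellation that it would cause. Their analysis assumes exact values. It does not say how large the errors may be before global convergence is lost, or whether some other method could tolerate larger ones.

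We address both questions for worst-case errors in the Euclidean norm, with no sparsity assumed. Let $L$ be a Lipschitz constant of $J$ and let $\varepsilon$ bound the error of an evaluation. Given $M>0$, call a point $x$ *regular* if $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le M$. The decisive quantity is

$$\nu=M^2L\varepsilon .$$

1. If $\nu<1/2$, a discrete Newton method that knows $M$, $L$ and $\varepsilon$ decreases the true residual until it reaches $20\varepsilon/(1-2\nu)$ or meets a point that is not regular. It uses $O(n/(1-2\nu))$ evaluations per iteration (Corollary 1).

2. If $\nu>1/2$, no method can give such a guarantee with a number of evaluations subexponential in $n$, however large the initial residual is (Theorem 3). Once $\nu$ exceeds an absolute constant, even halving a residual larger than $2\varepsilon$ is exponentially hard for systems whose entire initial level set is regular (Corollary 3).

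3. Suppose that every point of $\mathbb R^n$ is regular, so that $F$ is a diffeomorphism. For $A\ge1$, $\nu\ge CA$ and $n\ge CA^4$, reaching the residual $A\varepsilon$ still requires $\exp(cn/A^4)$ evaluations in the worst case (Theorem 4).

The lower bounds hold for all randomized methods, with no restriction on arithmetic or on the points evaluated.

For exact Jacobians, Nesterov [14] bounded the length of the global phase by $O(M^2L\|F(x_0)\|)$ iterations. Yudin and Gasnikov [18] proved a matching lower bound for methods of Gauss–Newton type. The local effect of inaccurate values and of difference approximations was studied by Dennis and Walker [6] and by Brown [3]. The usual error estimate for coordinate differences contains a factor $\sqrt n$ (see, for example, [5]), and it covers only $\nu=O(1/n)$. The lower bounds for inexact residuals in [19] come from pairs of indistinguishable scalar problems. The obstruction found here is of another kind, since the data do determine a point with residual at most $3\varepsilon$. Admissible error levels have also been studied for convex minimization [13, 15, 16]. We know of no earlier superpolynomial lower bound for square systems with a uniformly bounded inverse Jacobian.

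Several of our tools are borrowed. The identity behind Theorem 2 is familiar from the analysis of Broyden's update [4] and of the least-mean-squares filter [9]; Jiang, Jin and Mokhtari [11] use related regret bounds for quasi-Newton methods. Hiding a direction in a spherical cap is a standard device in convex minimization [15, 16]. Lemma 1 is a smooth version of the construction of Hirsch, Papadimitriou and Vavasis [10] for Brouwer fixed points, in the Euclidean form due to Rubinstein [17]. Such maps are far from injective. The main step in Theorem 4 is to make one of them indistinguishable from a well-conditioned diffeomorphism.

Section 2 contains the model algorithm and its convergence, and Section 3 constructs the search direction. The sharpness of the constant $1/2$ is proved in Section 4. Section 5 deals with systems that are regular everywhere, and Section 6 collects conclusions.

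Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm induced by it, $\|\cdot\|_F$ is the Frobenius norm, and $\ln^+t=\max\{0,\ln t\}$.

## 2 Model algorithm and convergence

Let $M,L,\varepsilon>0$ be given. We assume that

$$\|J(x)-J(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n,\tag{2}$$

and that an evaluation at $x$ returns a vector $\tilde F(x)$ with

$$\|\tilde F(x)-F(x)\|\le\varepsilon .\tag{3}$$

Nothing else is assumed about $\tilde F$. From (2) we have

$$\|F(x+d)-F(x)-J(x)d\|\le \tfrac L2\|d\|^2 .\tag{4}$$

In this section and the next, $\nu<1/2$ and

$$\gamma=\frac{1-2\nu}{4}.$$

The initial point $x_0$ is arbitrary, and $R=\|F(x_0)\|$.

**Algorithm 1.** (Model Algorithm) For $k=0,1,2,\dots$:

`Step 1:` Evaluate $y_k=\tilde F(x_k)$. If $\|y_k\|\le4\varepsilon/\gamma$, stop.

`Step 2:` Compute $d_k$ such that, if $x_k$ is regular,

$$\|J(x_k)d_k+y_k\|\le(1-\gamma)\|y_k\| .\tag{5}$$

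`Step 3:` Set $x_{k+1}=x_k+\alpha_kd_k$, where

$$\alpha_k=\min\Big\{1,\ \frac{\gamma}{8M^2L\|y_k\|}\Big\}.$$

**Remarks.**

1. Inequality (5) is the inexact Newton condition [8]. The difficulty lies in satisfying it from the values (3), which is done in Section 3.

2. There is no line search. Near the threshold, the decrease guaranteed in one iteration is much smaller than $\varepsilon$, so it cannot be confirmed by comparing computed residuals.

**Theorem 1.** *Assume (2), (3) and $\nu<1/2$. Let $k_*$ be the first index at which Algorithm 1 stops or $x_k$ is not regular. Then $\|F(x_k)\|$ is strictly decreasing for $0\le k\le k_*$, and*

$$k_*\le 1+\frac{32M^2LR}{\gamma^2}+\frac5\gamma\ln^+\frac R\varepsilon .$$

*If the algorithm stops at $k_*$, then $\|F(x_{k_*})\|\le5\varepsilon/\gamma$.*

*Proof.* Let $k<k_*$ and drop the index. By (5), $\|d\|\le2M\|y\|$. Hence

$$\tfrac L2\alpha^2\|d\|^2\le2M^2L\alpha^2\|y\|^2\le\tfrac14\alpha\gamma\|y\| .$$

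Write

$$F(x)+\alpha J(x)d=(1-\alpha)F(x)+\alpha\,(F(x)-y)+\alpha\,(y+J(x)d).$$

Since $\|F(x)\|\ge\|y\|-\varepsilon$ and $\gamma\|y\|>4\varepsilon$, the norm of this vector is at most

$$\|F(x)\|-\alpha(\gamma\|y\|-2\varepsilon)\le\|F(x)\|-\tfrac12\alpha\gamma\|y\| .$$

Therefore, by (4),

$$\|F(x_{k+1})\|\le\|F(x_k)\|-\tfrac14\alpha_k\gamma\|y_k\| .$$

An iteration with $\alpha_k<1$ reduces the residual by at least $\gamma^2/(32M^2L)$. There are at most $32M^2LR/\gamma^2$ such iterations.

An iteration with $\alpha_k=1$ multiplies the residual by at most $1-\gamma/5$, because $\|F(x_k)\|\le\frac54\|y_k\|$. The residual exceeds $\varepsilon$ for every $k<k_*$, so there are at most $1+(5/\gamma)\ln^+(R/\varepsilon)$ iterations of this kind.

The last assertion follows from Step 1 and (3). □

## 3 Discretization and correction of the Jacobian

The discretization step is fixed once and for all:

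$$h=\frac1{ML}.$$

It depends on neither $n$ nor $\varepsilon$. For a base point $x$ and a unit vector $u$, let

$$\Delta(u)=\frac{\tilde F(x+hu)-\tilde F(x-hu)}{2h}.$$

By (3) and (4),

$$\|\Delta(u)-J(x)u\|\le\delta:=\frac\varepsilon h+\frac{Lh}2=\frac{1-2\gamma}{M}.\tag{6}$$

The matrix of coordinate differences may be at distance $\sqrt n\,\delta$ from $J(x)$, so it may be singular at a regular point. We correct it by differences along its own Newton directions. As in [7], the auxiliary evaluations serve both to estimate the Jacobian and to produce the step. Here the step is a weighted average of the directions tried.

Let $T=\lceil n/(2\gamma)\rceil$ and $K=(n+T)\delta^2$.

**Algorithm 2.** Given $x$ and $y\ne0$, put $g=y/\|y\|$.

`Step 1:` Let $B_1$ be the matrix with columns $\Delta(e_1),\dots,\Delta(e_n)$, where $e_1,\dots,e_n$ is the canonical basis.

`Step 2:` For $t=1,\dots,T$, find a unit vector $u_t$ and a number $\lambda_t\ge0$ with $B_tu_t=-\lambda_tg$, and set

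$$B_{t+1}=B_t+(\Delta(u_t)-B_tu_t)u_t^{\top}.$$

`Step 3:` Return

$$d=\|y\|\,\frac{\sum_t\lambda_tu_t}{K+\sum_t\lambda_t^2}.$$

Step 2 is always possible. If $B_t$ is nonsingular, normalize $-B_t^{-1}g$. Otherwise take $u_t$ in the kernel of $B_t$ and $\lambda_t=0$.

**Theorem 2.** *Assume (2), (3) and $\nu<1/2$. If $x$ is regular, the vector returned by Algorithm 2 satisfies*

$$\|J(x)d+y\|\le M\delta\sqrt{1+n/T}\;\|y\|\le(1-\gamma)\|y\| .$$

*Proof.* Write $J=J(x)$, $E_t=B_t-J$ and $\xi_t=E_tu_t$. Then

$$E_{t+1}=E_t(I-u_tu_t^{\top})+(\Delta(u_t)-Ju_t)u_t^{\top},$$

and the two terms are orthogonal in the Frobenius inner product. By (6),

$$\|E_{t+1}\|_F^2\le\|E_t\|_F^2-\|\xi_t\|^2+\delta^2,\qquad\|E_1\|_F^2\le n\delta^2 .$$

Summing over $t$ gives $\sum_t\|\xi_t\|^2\le K$.

Define

$$S=K+\sum_t\lambda_t^2,\qquad z=\sum_t\lambda_t\xi_t,\qquad V=\frac T{M^2}.$$

By the Cauchy–Schwarz inequality, $\|z\|^2\le K(S-K)$. We have $Ju_t=-(\lambda_tg+\xi_t)$, and $\|Ju_t\|\ge1/M$ because $x$ is regular. Hence

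$$V\le\sum_t\|\lambda_tg+\xi_t\|^2\le S+2\langle z,g\rangle .$$

Moreover, $S\,(Jd+y)=\|y\|\,(Kg-z)$, and

$$\|Kg-z\|^2\le K^2-K(V-S)+K(S-K)=K(2S-V)\le\frac{KS^2}V .$$

Since $K/V=M^2\delta^2(1+n/T)$, the first inequality follows. The second holds because $(1-2\gamma)\sqrt{1+2\gamma}\le(1-2\gamma)(1+\gamma)\le1-\gamma$. □

An iteration of Algorithm 1 with this direction uses $2n+2T+1\le3n/\gamma$ evaluations. Theorems 1 and 2 give the following result.

**Corollary 1.** *Assume (2), (3) and $\nu<1/2$. Within*

$$O\!\left(\frac{n}{(1-2\nu)^3}\Big(1+M^2LR+\ln^+\frac R\varepsilon\Big)\right)$$

*evaluations, the method generates a point $x$ with $\|F(x)\|\le R$ that either satisfies $\|F(x)\|\le20\varepsilon/(1-2\nu)$ or is not regular.*

## 4 Counterexamples above the threshold

From now on, a *method* is any rule that generates points one after another, each as a measurable function of a random seed and of the values of $\tilde F$ at the previous points. Its output is counted among these points. The method may know all the parameters and the distribution from which the problem is drawn. The pair $(F,\tilde F)$ is drawn before the run, independently of the seed, and $x_0=0$.

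We use two standard estimates [1, 12]. Let $w$ be uniform on the unit sphere of $\mathbb R^n$, let $v$ be a fixed unit vector, and let $f$ be 1-Lipschitz. For $0<t<1$ and an absolute constant $c_1>0$,

$$\Pr\{\langle w,v\rangle\ge t\}\le\exp(-nt^2/2),\qquad\Pr\{f(w)\ge\mathbb Ef+t\}\le2\exp(-c_1nt^2).\tag{7}$$

It is enough to construct examples with convenient constants $M_0,L_0,\varepsilon_0$. Indeed, replace $F$ by

$$x\mapsto\frac{\varepsilon}{\varepsilon_0}\,F\Big(\frac{M_0\varepsilon_0}{M\varepsilon}\,x\Big),\tag{8}$$

and do the same with $\tilde F$. The constants become $M$, $M_0^2L_0\varepsilon_0/(M^2\varepsilon)$ and $\varepsilon$. Thus (2) holds whenever $\nu\ge M_0^2L_0\varepsilon_0$.

We fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Theorem 3.** *For every $\nu_0>1/2$ there are $c,C>0$, depending only on $\nu_0$, with the following property. Let $n\ge2$, $R>0$ and $M^2L\varepsilon\ge\nu_0$. Then there is a random pair $(F,\tilde F)$, satisfying (2), (3) and $\|F(0)\|=R$, such that:*

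*(a) $F$ has a zero, and $\|J(x)^{-1}\|\le CM$ whenever $\|F(x)\|\le R+c\varepsilon$.*

*(b) If a method generates $N$ points, then with probability at least $1-N\exp(-cn)$ all of them satisfy $\|F(x)\|\ge R-\varepsilon$, and all those with $\|F(x)\|\le R+c\varepsilon$ are regular.*

*Proof.* Choose $\eta\in(0,1/2)$ so small that the constants

$$M_0=\frac1{1-\eta},\qquad L_0=1+\eta,\qquad\varepsilon_0=\frac12+2\eta$$

satisfy $M_0^2L_0\varepsilon_0\le\nu_0$. Since $R$ is arbitrary, (8) allows us to work with these constants.

*A bounded map with Jacobian $I$ at the origin.* Let $p(r)=r-r^2/2$ for $0\le r\le1$ and $p(r)=1/2$ for $r\ge1$. Define

$$\varrho(x)=p(\|x\|)\frac x{\|x\|},\qquad\varrho(0)=0 .$$

Then $\|\varrho\|\le1/2$. With $r=\|x\|$, the matrix $D\varrho(x)$ is continuous and symmetric, with eigenvalues $p'(r)$ and $p(r)/r$. Both are at least $\max\{1-r,0\}$.

We claim that $D\varrho$ is 1-Lipschitz. Let $r\ne0,1$, let $v$ be a unit vector, and put $\theta=\langle x,v\rangle/r$. Differentiation gives

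$$\langle D^2\varrho(x)[v,v],v\rangle=p''(r)\,\theta^3+3\,(p(r)/r)'\,\theta(1-\theta^2).$$

This equals $-(3\theta-\theta^3)/2$ for $r<1$ and $-3\theta(1-\theta^2)/(2r^2)$ for $r>1$. In both cases its absolute value is at most 1. The trilinear form is symmetric because $\varrho$ is a gradient, and the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [2]. A segment meets the excluded set in finitely many points, so the claim follows.

*The system.* Let $e$ be a fixed unit vector and let $w$ be a uniformly random unit vector. Let $U$ be the reflection with $Uw=-e$, or the identity if $w=-e$. Put $\kappa=\eta/20$ and

$$q(t)=\tfrac12\big(\sqrt{1+t^2}-1\big),\qquad\zeta(z)=\frac{\langle w,z\rangle}{\|z\|},\qquad\chi(z)=1-\varphi(\|z\|)\big(1-\varphi(\zeta(z)/\kappa)\big),$$

with $\zeta(0)=0$. The function $\chi$ equals 1 on the open set

$$\Omega=\{\|z\|<1\}\cup\{\zeta(z)>2\kappa\},$$

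and it vanishes when $\|z\|\ge2$ and $\zeta(z)\le\kappa$.

Let $s\ge1$ be a scale to be chosen, write $z=x/s$, and define

$$G(x)=\big(R+\eta\,q(\|z\|)\big)e,\qquad F(x)=G(x)+U\big[\varrho(x)+\eta\chi(z)z\big].$$

The second derivatives of $q(\|z\|)$ and $\chi(z)z$ with respect to $z$ are bounded in terms of $\eta$ alone, since the $j$-th derivative of $\zeta$ is $O(\|z\|^{-j})$. Hence we can choose $s$, depending only on $\eta$, so that $J$ is $(1+\eta)$-Lipschitz.

Clearly $F(0)=Re$. The bracket in the definition of $F$ is a nonnegative multiple of $x$, so

$$\langle e,F(x)\rangle=R+\eta\,q(\|z\|)-\zeta(z)\big(p(\|x\|)+\eta\chi(z)\|z\|\big).\tag{9}$$

Fix $\beta>0$ with $\beta\le\kappa$ and $3\beta\le\eta\,q(\eta/s)$.

*Proof of (a).* If $z\notin\Omega$, then $\|z\|\ge1$, $\zeta(z)\le2\kappa$ and $q(\|z\|)\ge\|z\|/5$. The last parenthesis in (9) is then at most $\|z\|$, and

$$\|F(x)\|\ge R+(\eta/5-2\kappa)\|z\|>R+\beta .$$

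So $\|F(x)\|\le R+\beta$ implies $z\in\Omega$. At such a point,

$$U^{\top}J(x)=D\varrho(x)+\frac\eta s\,(I-wv^{\top}),$$

where $v$ is the gradient of $q(\|z\|)$ with respect to $z$, and $\|v\|\le1/2$. Taking the quadratic form, we obtain for the smallest singular value

$$\sigma_{\min}(J(x))\ge\max\{1-\|x\|,0\}+\frac\eta{2s}.\tag{10}$$

This gives the bound on the inverse. On the ray $x=tw$, $t\ge0$, the vector $F(x)$ is a multiple of $e$ whose coefficient goes from $R$ to $-\infty$. Hence $F$ has a zero.

*Proof of (b).* Call $x$ *exposed* if $\langle w,x\rangle>\beta\|x\|$. Put $\tilde F=F$ at exposed points and $\tilde F=G$ elsewhere.

If $x$ is not exposed, then $\chi(z)\|z\|\le2$, and therefore $\|F(x)-G(x)\|\le\varepsilon_0$. This proves (3), and it shows that $\|F(x)\|\ge R-\varepsilon_0$ at such a point.

If, in addition, $\|x\|\ge\eta$, then (9) gives

$$\|F(x)\|\ge R+3\beta-\tfrac32\beta>R+\beta .$$

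Thus a point that is not exposed and has $\|F(x)\|\le R+\beta$ satisfies $\|x\|<\eta$. By (10), $\|J(x)^{-1}\|\le M_0$ there.

Now run the method with $G$ in place of $\tilde F$. The points generated are independent of $w$. By (7), with probability at least $1-N\exp(-\beta^2n/2)$ none of them is exposed. In that event the run with $\tilde F$ is identical. We may take $c=\min\{\beta^2/2,\ \beta/\varepsilon_0\}$. □

Corollary 1 and Theorem 3 locate the threshold.

**Corollary 2.** *Consider the task of generating a point $x$ with $\|F(x)\|\le R$ that either satisfies $\|F(x)\|\le R/2$ or is not regular, under (2) and (3). Fix $\nu$ and $M^2LR$.*

*(a) If $\nu<1/2$ and $R\ge40\varepsilon/(1-2\nu)$, then $O(n)$ evaluations suffice.*

*(b) If $\nu>1/2$ and $R>2\varepsilon$, a method that succeeds on every instance with probability at least $1/2$ must generate at least $\frac12\exp(cn)$ points, where $c>0$ depends only on $\nu$.*

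Applying Theorem 3 with $\nu_0=1$ and with $M/C$ in place of $M$, we also obtain a bound for systems on which the first alternative is the only possible one.

**Corollary 3.** *There are absolute constants $c,C>0$ such that the following holds for $\nu\ge C$ and any $R>2\varepsilon$. A method that halves the residual with probability at least $1/2$, on every instance of (2) and (3) whose level set $\{\|F(x)\|\le R\}$ consists of regular points, must generate at least $\frac12\exp(cn)$ points.*

## 5 Systems that are regular everywhere

In Theorem 3 the method sees a map $G$ whose range lies on a line. This is possible because nothing is required of $F$ well outside the initial level set.

If every point is regular, $F$ is a diffeomorphism, and a continuous map uniformly close to $F$ is surjective. The method must then be shown a map that has a zero, but one that is hard to find. We construct such a map first.

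**Lemma 1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, for every $\ell\ge C_0$, there is a random smooth map $H:\mathbb R^\ell\to\mathbb R^\ell$ with the following properties.*

*(a) $\|H\|$, $\|DH\|$ and $\|D^2H\|$ are at most $C_0$ everywhere.*

*(b) Suppose that a method evaluates $H$ exactly at no more than $\exp(c_0\ell)$ points. With probability at least $1-\exp(-c_0\ell)$, each of these points $z$ satisfies $\|H(z)\|=1$ and, if $3\le\|z\|\le4$,*

$$\|H(z)+\mu z\|\ge c_0\qquad\text{for all }\mu\ge0.\tag{11}$$

*Proof.* Let $e$ be a fixed unit vector, and let $v_1,v_2,\dots$ be independent uniform unit vectors in $e^\perp$. For $m\ge4$ we define a map $H_m$ that depends only on $v_1,\dots,v_m$.

Call these vectors *separated* if $|\langle v_i,v_j\rangle|\le1/10$ for all $i\ne j$. If they are not separated, put $H_m\equiv-e$. In the next three steps we assume that they are.

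*The curve.* Let $p_i=-ie$ for $i\le0$ and $p_i=v_i$ for $1\le i\le m$. Let $\omega$ be the convolution of $\max\{1-|t|,0\}$ with a fixed smooth even probability density supported in $[-1/4,1/4]$. Define

$$\Gamma(t)=\sum_i\omega(t-i)\,p_i,\qquad t<m-1 .$$

This is a mollified polygon. The weights $\omega(t-i)$ are nonnegative, have sum 1 and mean $t$, and vanish for $|t-i|\ge5/4$. An integer nearest to $t$ has weight at least $1/2$.

The vector $\Gamma'$ is an average of edges of the polygon. Hence $\langle\Gamma',e\rangle\le0$, and the derivatives of $\Gamma$ of each positive order are bounded by absolute constants. Also, $\Gamma(t)=-te$ for $t\le-1/4$, and $\|\Gamma(t)\|\le1$ for $t\ge-1/4$.

We claim that, for an absolute $c_2>0$,

$$\|\Gamma(t)-\Gamma(t')\|\ge c_2\min\{1,|t-t'|\}.\tag{12}$$

The difference involves at most six of the $v_i$, and their Gram matrix is at least $I/2$. So it suffices to prove (12) as if the $v_i$ were orthonormal. Let $t<t'$.

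- Suppose that $t'-t\le3$. There is a linear functional of bounded norm whose value at each $p_i$ involved is $i-i_0$. Take $i_0=0$ if some index involved is nonpositive, and $i_0=\lfloor t\rfloor$ otherwise. Its value at $\Gamma(t')-\Gamma(t)$ is $t'-t$.
- Suppose that $t'-t>3$ and $t'\ge1/2$. Then some $v_j$ has weight at least $1/2$ in $\Gamma(t')$ and weight $0$ in $\Gamma(t)$.
- In the remaining case, the components of the two points along $e$ differ by more than 2.

This proves (12). In particular, $\|\Gamma'\|\ge c_2$.

*The tube.* For a small absolute $r\in(0,1/20]$, consider the points

$$z=\Gamma(t)+u,\qquad t<m-1,\quad u\perp\Gamma'(t),\quad\|u\|<r .$$

By (12), two such representations of one point have parameters within $2r/c_2$ of each other. On an interval of that length around $t$, the function $\tau\mapsto\langle\Gamma(\tau)-z,\Gamma'(\tau)\rangle$ has derivative at least $c_2^2/2$, provided $r$ is small. Hence the representation is unique. By the implicit function theorem, the tube is open, and $t$ and $u$ are smooth functions of $z$ whose first and second derivatives are bounded by absolute constants.

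*The map.* Let $Q_t$ be the reflection that exchanges $\Gamma'(t)/\|\Gamma'(t)\|$ and $e$. These unit vectors are at distance at least $\sqrt2$, so $Q_t$ has bounded derivatives in $t$. It maps $\Gamma'(t)^\perp$ onto $e^\perp$, and it fixes $e^\perp$ on the straight part of the curve.

Put $\vartheta=\pi\varphi(4\|u\|/r)$. Define $H_m=-e$ outside the tube, and inside it

$$H_m(z)=-e+\big(1-\varphi(t-m+4)\big)\Big[(1+\cos\vartheta)\,e+\sin\vartheta\;\frac{Q_tu}{\|u\|}\Big].$$

The bracket equals $2e$ for $\|u\|\le r/4$ and vanishes for $\|u\|\ge r/2$. The factor in front of it vanishes for $t\ge m-2$. Thus $H_m$ is smooth and satisfies (a). Moreover, $\|H_m(z)\|=1$ unless $z$ lies in the tube with $t>m-3$.

To verify (11), let $3\le\|z\|\le4$ and write $z=u+\lambda e$ with $u\perp e$. Such a point can belong only to the straight part of the tube, and $\|H_m(z)\|=1$.

- If $\lambda\le0$, then $H_m(z)=-e$. If $\lambda>0$ and $\|u\|\le r/4$, then $H_m(z)=e$. In both cases $\langle H_m(z),z\rangle\ge0$, so $\|H_m(z)+\mu z\|\ge1$.
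- Otherwise, the component of $H_m(z)$ orthogonal to $e$ is a nonnegative multiple of $u$, and $\|u\|>r/4$. Hence $\|H_m(z)+\mu z\|\ge\max\{\mu r/4,\ 1-4\mu\}\ge r/32$.

*The method cannot reach the end of the tube.* Let $c_0=\min\{r/32,\ 1/1000\}$, $N=\lfloor\exp(c_0\ell)\rfloor$, $m=4N$ and $H=H_m$.

Consider an auxiliary run in which the $i$-th point $z_i$ receives the answer $H_{4i}(z_i)$. Then $z_i$ is independent of the vectors $v_j$ with $j>4(i-1)$. Let $\mathcal E$ be the event that $v_1,\dots,v_m$ are separated and that

$$\langle v_j,z_i\rangle<1/3\qquad\text{whenever }\|z_i\|\le2\text{ and }4(i-1)<j\le m .$$

By (7), $\mathcal E$ fails with probability at most $(m^2+Nm)\exp(-(\ell-1)/200)$. This is at most $\exp(-c_0\ell)$ once $\ell$ exceeds an absolute constant.

Assume $\mathcal E$. A point $z$ of the tube with parameter $t\ge4(i-1)+1/2$ has norm at most 2. For an integer $j>4(i-1)$ nearest to $t$, it satisfies

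$$\langle v_j,z\rangle\ge\tfrac12-\tfrac1{20}-r>\tfrac13 .$$

So $z_i$ either lies outside the tube or has parameter $t<4i-3$. In both cases $H(z_i)=H_{4i}(z_i)$, and this is a unit vector. By induction on $i$, the true run coincides with the auxiliary one, which proves (b). □

We now place $H$ inside a diffeomorphism. The idea is to copy the variables of $H$ into a random subspace of the remaining variables, with an amplitude small enough to be covered by the errors. The map $H$ is applied to the copy. The result is a composition of two shears, as in a Feistel network, and it is invertible whatever $H$ may be.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $A\ge1$, $n\ge CA^4$ and $M^2L\varepsilon\ge CA$. Then there is a random pair $(F,\tilde F)$, satisfying (2) and (3), such that:*

*(a) $F$ is a smooth diffeomorphism of $\mathbb R^n$ with $\|F(0)\|\le CA\varepsilon$, and*

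$$\|J(x)^{-1}\|\le M,\qquad\|J(x)\|\le CA/M\qquad\text{for all }x\in\mathbb R^n .$$

*(b) A method that generates at most $\exp(cn/A^4)$ points finds one with $\|F(x)\|\le A\varepsilon$ with probability at most $\exp(-cn/A^4)$.*

*Proof.* In this proof, $O(\cdot)$ hides absolute constants only. Let $\Lambda\ge1$ be a parameter, to be chosen below, and put $\ell=\lfloor n/(8\Lambda^4)\rfloor$. Write $x=(a,b)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$.

Let $H$ be the map of Lemma 1, and let $P(z)=H(z)-z$. Independently of $H$, let $W$ be a uniformly random $(n-\ell)\times\ell$ matrix with orthonormal columns. Put $\chi(b)=1-\varphi(\|b\|/\Lambda)$.

Finally, let $\psi:\mathbb R^\ell\to\mathbb R^\ell$ be a smooth radial map, with first and second derivatives $O(1)$, such that $\psi(a)=a$ for $\|a\|\le3$. For $\|a\|>3$ we require that $\psi(a)$ be a positive multiple of $a$ with $3\le\|\psi(a)\|\le\min\{\|a\|,4\}$.

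*The system.* Define

$$b'=b+W\psi(a),\qquad\Phi(b')=\chi(b')\,P(W^{\top}b'),\qquad F(a,b)=\big(\Lambda\,[a+\Phi(b')],\ b'\big).$$

On the support of $\chi$ we have $\|P(W^{\top}b')\|=O(\Lambda)$. The first and second derivatives of $\chi$ are $O(1/\Lambda)$, and those of $P$ are $O(1)$. Hence $D\Phi$ and $D^2\Phi$ are $O(1)$. It follows that $DF$ and $D^2F$ are $O(\Lambda)$. Also, $F(0)=(\Lambda H(0),0)$ has norm $O(\Lambda)$.

The equation $F(a,b)=(y_1,y_2)$ has the unique solution

$$a=y_1/\Lambda-\Phi(y_2),\qquad b=y_2-W\psi(a).$$

So $F$ is a diffeomorphism whose inverse is $O(1)$-Lipschitz. Thus we can take $M_0=O(1)$ and $L_0=O(\Lambda)$.

*The computed values.* The map

$$G(a,b)=\big(\Lambda\,[a+\chi(b)P(\psi(a))],\ b\big)$$

does not depend on $W$. Call $(a,b)$ *exposed* if $\|W^{\top}b\|>\|b\|/\Lambda^2$. Put $\tilde F=F$ at exposed points and $\tilde F=G$ elsewhere.

Suppose that $(a,b)$ is not exposed. The second blocks of $F$ and $G$ differ by $\|W\psi(a)\|\le4$. Since $W^{\top}b'=\psi(a)+W^{\top}b$, the first blocks differ by

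$$\Lambda\big(\chi(b')-\chi(b)\big)P(\psi(a))+\Lambda\chi(b')\big[P(\psi(a)+W^{\top}b)-P(\psi(a))\big].$$

The first term is $O(1)$, because $\chi$ is $O(1/\Lambda)$-Lipschitz and $\|\psi(a)\|\le4$. The second term vanishes unless $\|b\|\le2\Lambda+4\le6\Lambda$. In that case $\|W^{\top}b\|\le6/\Lambda$, so this term is $O(1)$ as well.

Therefore (3) holds with an absolute constant $\varepsilon_0\ge1$, independent of $\Lambda$. We now choose

$$\Lambda=3A\varepsilon_0/c_0 .$$

If $C$ is large enough, then $\ell\ge C_0$ and $M_0^2L_0\varepsilon_0\le CA$. The scaling (8) then gives (2), (3) and (a).

*Proof of (b).* We work before the scaling. Run the method with $G$ in place of $\tilde F$, and let $N\le\exp(c_0\ell)$ bound the number of points. One value of $G$ can be computed from one value of $H$, taken at $z=\psi(a)$. So the conclusion of Lemma 1(b) holds for all these points $z$, except with probability $\exp(-c_0\ell)$.

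In that event, every generated point satisfies $\|G(a,b)\|\ge c_0\Lambda$. This is clear if $\|b\|\ge\Lambda$. If $\|b\|<\Lambda$, the first block of $G$ is

$$\Lambda\,[H(z)+a-\psi(a)]=\Lambda\,[H(z)+\mu z],\qquad\mu\ge0 .$$

Either $\mu=0$ and $\|H(z)\|=1$, or $3\le\|z\|\le4$ and (11) applies.

The points of this run are independent of $W$. For fixed $b\ne0$, the ratio $\|W^{\top}b\|/\|b\|$ is distributed as the norm of the first $\ell$ coordinates of a uniform unit vector in $\mathbb R^{n-\ell}$. Its mean is at most $\sqrt{\ell/(n-\ell)}\le1/(2\Lambda^2)$. By (7), a given point is exposed with probability at most $2\exp(-c_1n/(8\Lambda^4))$.

Hence, except with probability

$$\exp(-c_0\ell)+2N\exp\big(-c_1n/(8\Lambda^4)\big),\tag{13}$$

no generated point is exposed, the run with $\tilde F$ is the same as the run with $G$, and all its points satisfy

$$\|F(x)\|\ge c_0\Lambda-\varepsilon_0>A\varepsilon_0 .$$

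Recall that $\Lambda$ is an absolute multiple of $A$. If $c$ is small and $C$ is large, then $n\ge CA^4$ and $N\le\exp(cn/A^4)$ imply that $N\le\exp(c_0\ell)$ and that (13) is at most $\exp(-cn/A^4)$. □

**Remarks.**

1. The lower bounds are not caused by a lack of information. If $F$ has a zero, one may evaluate a dense sequence of points until $\|\tilde F(x)\|\le2\varepsilon$. This procedure terminates, and it returns a point with $\|F(x)\|\le3\varepsilon$.

2. The systems of Theorem 4 become easy with slightly more accurate values. Take $\nu=CA$, so that $M^2LR=O(A^2)$. If the error bound is divided by $4CA$, Corollary 1 applies with $\nu=1/4$ and uses $O(nA^2)$ evaluations. For fixed $A$, a fixed number of additional correct digits separates exponential cost from linear cost.

## 6 Conclusions

For worst-case errors in the Euclidean norm, the number $M^2L\varepsilon$ governs the global solution of square systems from function values. Below $1/2$, the fixed discretization step $1/(ML)$ is adequate in every dimension, provided that the difference Jacobian is corrected along its own Newton directions. Above $1/2$, no method of subexponential cost can guarantee to reach, within the initial level set, either a small residual or a point that is not regular.

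The exact constant $1/2$ refers to that guarantee. When regularity is assumed on the whole level set or on the whole space, we have located the threshold only up to absolute constants. For example, the residual $40\varepsilon$ is reached with $O(n)$ evaluations per iteration if $\nu\le1/4$. It is exponentially hard to reach, even for diffeomorphisms, once $\nu$ exceeds an absolute constant. The lower bounds concern errors limited only by (3), and they make no claim about a particular floating-point system.

Two questions remain open. For diffeomorphisms, large fixed $\nu$ and $n\to\infty$, Theorem 4 excludes residuals below a constant multiple of $M^2L\varepsilon^2$ at polynomial cost. We do not know whether a residual of that order can be attained at such cost. For the sparse systems considered in [7], we do not know whether the threshold $1/2$ can be reached with a number of evaluations per iteration that depends only on the number of column groups.
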